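# How Many Facets Does a Campaign Need? A Square-Root Law for Multifaceted Network Influence

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multifaceted influence maximization, a campaign spreads ℓ pieces independently, and a user adopts it with a probability that is logistic in the number of pieces received. Is it the diversity of the pieces that pays, or only their number? We call a topic vector together with its promoters a *facet*, let any number of pieces share a facet, and study the worst-case loss from using only m facets. When the logistic curve has a fixed slope and tips at a fixed fraction τ of the pieces, we show that Θ(√ℓ) facets are necessary and sufficient to keep a constant fraction of the optimum on every network. As ℓ → ∞, the loss factor is $(1+o(1))R/\sqrt{2\ln R}$ for $m=o(\sqrt\ell)$, where $R=\sqrt{(1-\tau)\ell/\tau}\,/m$, and it tends to 2 for $\sqrt\ell\ll m\ll\ell$. For every ℓ ≥ 2, we also characterize the logistic curves for which one facet is always optimal.**

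**These bounds yield nearly optimal algorithms for Optimal Influential Pieces Assignment ($\mathcal{OIPA}$) with such curves, when the pieces share a topic vector and the budget is ℓ. This case has a randomized polynomial-time $O(\sqrt{\ell/\ln\ell})$-approximation, and a factor of $\ell^{1/2-\varepsilon}$ is NP-hard.**

## I. Introduction

A viral campaign often needs several exposures to win a user over. Li, Fan, Ovchinnikov and Karras [1] modeled this effect in the $\mathcal{OIPA}$ problem. Each of ℓ pieces has a topic vector and spreads from its own promoters, and adoption follows an S-shaped curve in the number of pieces that arrive.

Their problem takes the pieces as given, but a campaigner also decides what to produce. A channel that plans ℓ videos can cover ℓ subjects or return to one subject ℓ times. Likewise, it can hire ℓ promoters or hire one repeatedly. The S-shape pulls both ways: its convex part rewards reaching the same users again, and its concave part rewards reaching new ones.

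In this paper, we ask how much the diversity of a campaign can be worth. We define the *facet gap* $\Gamma_m$ as the largest ratio, over all networks, between the best campaign of ℓ pieces and the best one whose pieces use at most m topic–promoter combinations.

Standard sparsification suggests that little can be saved. The number of pieces that a user receives fluctuates by $O(\sqrt\ell)$, and preserving its mean to that accuracy takes a sample of Θ(ℓ) facets. Still, the mean need not be preserved. It suffices that the sampled campaign errs *upward* often enough, and we determine how often it does.

Our contributions are as follows. All but the second concern curves with a fixed slope and a tipping point τℓ, for a fixed τ ∈ (0,1) and ℓ → ∞.

- We find $\Gamma_m$ up to a factor $1+o(1)$ for $m\ll\sqrt\ell$ and for $\sqrt\ell\ll m\ll\ell$, and up to a constant in between (Theorem 1). In particular, $\Gamma_1\sim\sqrt{(1-\tau)\ell/(\tau\ln\ell)}$.
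- For all logistic curves and all ℓ ≥ 2, we give a formula for $\Gamma_1$ and decide when it equals 1 (Theorem 2).
- We show that $\mathcal{OIPA}$ with a common topic vector and budget ℓ is NP-hard to approximate within $\ell^{1/2-\varepsilon}$. Under the randomized Exponential Time Hypothesis (ETH), it has no constant-factor approximation in time $2^{\ell^{1/2-\varepsilon}}\mathrm{poly}(n)$ (Theorem 3).
- For the same problem, we achieve a factor $O(\sqrt{\ell/\ln\ell})$ in randomized polynomial time, and a constant factor in time $n^{O(\sqrt\ell)}$ (Theorem 4).

Section II reviews related work, and Section III defines the problem. Section IV proves the lower bounds. Section V proves the upper bounds and gives the algorithm. Section VI concludes.

## II. Related Work

**Multi-message IM:** Influence Maximization (IM) [2] and its topic-aware version [3] concern one message. Li et al. [1] showed that $\mathcal{OIPA}$ is hard to approximate within any constant factor. Their branch-and-bound method has ratio $1-1/e$, but no subexponential bound on its running time. Multi-round IM [4] repeats independent cascades under a submodular objective, and tight ratios are known for concave coverage [7]. Giving several messages to the same seeds underlies algorithms for complementary items [5] and for correlated campaigns [6]. To our knowledge, the loss from limiting the number of distinct facets under S-shaped adoption has not been studied.

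**Sparse mixtures:** Our sampling and enumeration steps are those of Lipton, Markakis and Mehta [8], developed further for approximate Carathéodory theorems [9] and mixture selection [10]. The last of these is the work closest to ours, and it also derives hardness from independent set. These methods use support of order $1/\delta^2$ for accuracy δ, which is necessary for approximation in norm [11]. Here $\delta\approx\ell^{-1/2}$, so they give support Θ(ℓ). We need quadratically less, and our guarantee is multiplicative and leaves the tipping point unchanged.

**Sums of independent variables:** Hoeffding [12] compared unequal Bernoulli trials with equal ones, and Lemma 3 is a local form of his convexity comparison. Feige [13] bounded the probability that a sum of nonnegative variables does not exceed its mean by much, and his inequality already suggests the scale √ℓ. It does not give the logarithmic factor or the constants, nor does it cover users with small adoption probability. We use instead a first-passage argument in the style of Hoffmann-Jørgensen [14].

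## III. Preliminaries

### A. Influence and Adoption Model

We follow [1]. The network is a directed graph $G(V,E)$ with $n$ users, and each edge $e$ has a vector $\mathbf p(e)$ of topic-wise probabilities. For a piece with topic distribution $\mathbf t$, each edge is live independently with probability $\mathbf t\cdot\mathbf p(e)$. The piece reaches the users that its promoters can reach along live edges. Different pieces spread independently and count separately, even if they have the same topic vector.

For $\alpha,\beta>0$, let $\varphi^\circ(j)=1/(1+e^{\alpha-\beta j})$. A user who receives $j$ pieces adopts with probability $\varphi(j)$, where $\varphi(0)=0$ and $\varphi(j)=\varphi^\circ(j)$ for $j\ge1$. The *tipping point* is $\theta=\alpha/\beta$. Write $\Delta^2g(j)=g(j+2)-2g(j+1)+g(j)$. A direct calculation shows that $\Delta^2\varphi^\circ(j)$ has the sign of $\theta-(j+1)$.

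For $x\in[0,1]^\ell$, let $N_x$ be a sum of independent Bernoulli variables with means $x_1,\dots,x_\ell$. Define
$$F_g(x)=\mathbb E\,g(N_x),\qquad F=F_\varphi,\qquad B(p)=F(p,\dots,p),\qquad \bar B(x)=\frac1\ell\sum_jB(x_j).$$

### B. Problem Definition

A *facet* is a pair $f=(\mathbf t,S)$ of a topic vector and a nonempty promoter set. Let $x_f(v)$ be the probability that a piece with facet $f$ reaches $v$. An instance consists of a network and an arbitrary family $\mathcal F$ of admissible facets, for example all those within a per-piece budget.

A *campaign* is a sequence $f_1,\dots,f_\ell\in\mathcal F$, with repetition allowed. The *profile* of user $v$ is $x(v)=(x_{f_1}(v),\dots,x_{f_\ell}(v))$, and the adoption utility is $\sigma=\sum_vF(x(v))$.

**Definition 1 (Facet gap).** *Let $OPT_m$ be the supremum of σ over campaigns with at most m distinct facets. The facet gap $\Gamma_m$ is the supremum of $OPT_\ell/OPT_m$ over all instances.*

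**Example 1.** *The running example of [1] has ℓ = 2, α = 3 and β = 1. Its best plan for one piece on tax and one on healthcare has utility $2\varphi(1)+3\varphi(2)\approx1.05$. Two pieces on tax, both given to promoter a, yield $4\varphi(2)\approx1.08$. By Theorem 2, one facet suffices on every network for these parameters.*

In $\mathcal{OIPA}$, the topic vectors are given, and we choose promoter sets $S_j\subseteq V^p$ with $\sum_j|S_j|\le k$. We call the problem *uniform* if all pieces have the same topic vector and $k=\ell$. The next lemma places this case in our setting, with one facet for each promoter in $V^p$.

**Lemma 1.** *In uniform $\mathcal{OIPA}$, any plan can be turned into one with exactly one promoter per piece, in polynomial time and without loss of utility.*

*Proof.* If some $S_j$ has two or more promoters, another piece has none. Split $S_j$ into nonempty sets $S',S''$ and give $S''$ to that piece. For a user $v$, not being reached from $S'$ and not being reached from $S''$ are decreasing events. By Harris's inequality [21], they are positively correlated within one cascade. Hence the split stochastically increases the number of pieces that $v$ receives. Repeat this step, and then give any promoter to each unused piece. □

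Our main result is the following.

**Theorem 1.** *Fix β > 0 and τ ∈ (0,1), and set θ = τℓ. Let $1\le m=m(\ell)\le\ell$ and $R=\frac1m\sqrt{(1-\tau)\ell/\tau}$. As ℓ → ∞:*

*(a) if $R\to\infty$, then $\Gamma_m=(1+o(1))\,R/\sqrt{2\ln R}$;*

*(b) if $R=O(1)$, then $\Gamma_m=O(1)$;*

*(c) if $R\to0$ and $m=o(\ell)$, then $\Gamma_m\to2$.*

We keep these assumptions on the curve except in Lemmas 3 and 4 and Theorem 2. Asymptotic estimates may depend on β and τ, but are uniform over profiles. Table I lists further notation.

TABLE I: Notation

| Symbol | Meaning |
|---|---|
| $s$ | $\sqrt{\tau(1-\tau)\ell}$, so that $R=(1-\tau)\ell/(ms)$ |
| $z(x)$ | the *deficit* $(\theta-\sum_jx_j)/s$ of a profile |
| $p,\ x_{\max}$ | the average and the largest entry of $x$ |
| $z_0$ | $\sqrt{2\ln R}$, used when $R\to\infty$ |
| $\bar\Phi,\ w_+$ | the standard normal upper tail, and $\max(w,0)$ |

## IV. Problem Analysis

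We first collect properties of $F$ (Section IV-A). We then derive lower bounds on the facet gap (Section IV-B) and computational hardness (Section IV-C).

### A. Properties of the Adoption Probability

**Lemma 2.** *Let $z=z(x)$.*

*(i) If $z\to-\infty$, then $F(x)\to1$.*

*(ii) If $\sum_j(x_j-\tau)^2=o(\ell)$, then $F(x)=\bar\Phi(z)+o(1)$.*

*(iii) If $\sum_j(x_j-\tau)^2\le\ell^{0.9}$ and $z\le\ln\ell$, then $F(x)=(1+o(1))\bar\Phi(z)$.*

*(iv) If $\ell^{-1/4}\le z\le\ln\ell$, then $F(x)\le(1+o(1))\bar\Phi(z)$.*

The proof is in the appendix.

**Definition 2 (Facet sampling).** *Write $\ell=r_1+\dots+r_m$ with each $r_i\in\{\lfloor\ell/m\rfloor,\lceil\ell/m\rceil\}$. Given a campaign, draw m of its pieces independently and uniformly, and use the facet of the i-th draw $r_i$ times.*

Sampling turns a profile $x$ into a random profile $y$. It consists of independent uniformly chosen entries $X_1,\dots,X_m$ of $x$, with $X_i$ repeated $r_i$ times. Since $\bar B(x)$ is the value of $\mathbb EF(y)$ for $m=1$,
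$$\sum_v\mathbb EF(y(v))\le OPT_m,\qquad\sum_v\bar B(x(v))\le OPT_1. \tag{1}$$

**Lemma 3.** *Suppose that $\mathbb E\,\Delta^2g(M)\ge0$ for every sum M of ℓ − 2 independent Bernoulli variables with means at most $x_{\max}$. Then $\mathbb EF_g(y)\ge F_g(x)$.*

*Proof.* The function $F_g$ is symmetric and multilinear. The hypothesis says that its mixed second derivatives are nonnegative on $[0,x_{\max}]^\ell$. Hence $F_g(y)$ is convex in each $X_i$, and Jensen's inequality gives $\mathbb EF_g(y)\ge F_g(p,\dots,p)$. Replacing two entries $x_i,x_j$ by their average raises $F_g$ by $\frac14(x_i-x_j)^2\,\partial_i\partial_jF_g\ge0$. Repeated averaging gives $F_g(p,\dots,p)\ge F_g(x)$. □

### B. Lower Bounds on the Facet Gap

Any distribution of profiles can be realized by a network.

**Lemma 4.** *Let x be a random profile with finite support, not identically zero. Then*
$$\Gamma_m\ge\frac{\mathbb EF(x)}{\max_J\mathbb EF(x_{J(1)},\dots,x_{J(\ell)})},$$
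*where $J:[\ell]\to[\ell]$ ranges over maps with at most m values. The bound holds already for one-hop networks with one topic. If all entries are at least $2^{1-H}$, for an integer H ≥ 2, it also holds for H-hop networks with one promoter and all topic vectors admissible.*

*Proof.* Create many target users whose profiles have approximately the given distribution. As their number grows, the approximation error and the contribution of the other vertices become negligible.

For the first construction, create ℓ promoters, each forming one facet. Join promoter $j$ to target $v$ with probability $x_j(v)$.

For the second, use ℓ topics. For each topic $j$, attach to the promoter a path of $H-1$ edges with vector $\mathbf e_j$. Join its end to each target $v$ by an edge with vector $x_j(v)\mathbf e_j$. The pure topic $j$ reaches $v$ with probability $x_j(v)$. Now let $\mathbf t$ be any topic vector, with largest entry $t_i$. Its other entries are at most 1/2, so it reaches $v$ with probability at most
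$$\sum_jt_j^Hx_j(v)\le t_ix_i(v)+2^{1-H}(1-t_i)\le x_i(v).$$
Thus one pure topic dominates $\mathbf t$ on all targets. □

**Theorem 2.** *For all α, β > 0 and ℓ ≥ 2, we have $\Gamma_1=\sup_{x\ne0}F(x)/\bar B(x)$. Moreover, $\Gamma_1=1$ if and only if $\varphi(2)\ge2\varphi(1)$ and $\alpha\ge\beta(\ell-1)$.*

*Proof.* The formula follows from (1) and from Lemma 4 applied to a uniformly random permutation of $x$.

If both conditions hold, then $\Delta^2\varphi\ge0$ on $\{0,\dots,\ell-2\}$, and Lemma 3 gives $\bar B\ge F$. If the first fails, take $j=0$ and $x=(\varepsilon,0,\dots,0)$. If the second fails, take $j=\ell-2$ and $x=(1-\varepsilon,1,\dots,1)$. In each case $\Delta^2\varphi(j)<0$, and Taylor expansion gives
$$\bar B(x)-F(x)=\tfrac{\ell-1}2\,\Delta^2\varphi(j)\,\varepsilon^2+O(\varepsilon^3),$$
which is negative for small ε. □

*Proof of the lower bounds in Theorem 1.* For (a), let the entries of $x$ be independent, equal to 1 with probability η and to $q$ otherwise, where
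$$q=\tau-\frac{z_0s}\ell,\qquad\eta=\frac{(z_0+\sqrt{z_0})\,s}{(1-q)\ell}.$$
By multilinearity, $\mathbb EF(x)=B(\tau+\sqrt{z_0}\,s/\ell)$, which tends to 1 by Lemma 2(i). Any $m$ fixed entries all equal $q$, except with probability at most $m\eta=(1+o(1))z_0/R$. By Lemma 2(iii), $B(q)=(1+o(1))\bar\Phi(z_0)=O(1/R)$. So the denominator in Lemma 4 is at most $(1+o(1))z_0/R$.

For (c), let $\delta=(m/\ell)^{1/6}\to0$. Let the entries be independent, equal to $\tau+\delta$ with probability $\frac12+\delta/\sqrt m$ and to $\tau-\delta$ otherwise. Their mean is $\tau+2/(\delta\sqrt\ell)$, so again $\mathbb EF(x)\to1$. The signs of any $m$ entries relative to τ are within total variation distance $O(\delta)$ of independent fair signs. With fair signs, the deficit of $(x_{J(1)},\dots,x_{J(\ell)})$ is symmetric about zero. By Lemma 2(ii), the denominator is $\frac12+o(1)$. □

In both constructions all entries are at least τ/2 for large ℓ. The lower bounds therefore also apply to a single promoter who may blend topics freely, in networks of constant depth.

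### C. Hardness of Uniform OIPA

**Theorem 3.** *Fix rational β > 0 and τ ∈ (0,1), and let ε > 0. Uniform $\mathcal{OIPA}$ with θ = τℓ is NP-hard to approximate within $\ell^{1/2-\varepsilon}$. Under randomized ETH, it has no constant-factor approximation in time $2^{\ell^{1/2-\varepsilon}}\mathrm{poly}(n)$.*

*Proof.* Let $G_0$ be a graph on $n_0$ vertices, with $n_0$ large. Set
$$\ell=\left\lceil\frac{64\,n_0^2\ln n_0}{(1-\tau)^2}\right\rceil,\qquad D=\frac{(1-\tau)\ell}{4n_0},\qquad q=\tau-\frac D\ell\ge\frac\tau2.$$
For each vertex $i$, create a promoter $u_i$ and a user $v_i$. The edge $(u_i,v_j)$ has probability 1 if $i=j$, probability 0 if $i\sim j$ in $G_0$, and probability $q$ otherwise.

By Lemma 1, we may assume that a plan gives $w_i$ pieces to $u_i$ alone, with $\sum_iw_i=\ell$. The expected number of pieces that $v_j$ receives is
$$\mu_j=\theta-D+(1-q)w_j-q\sum_{i\sim j}w_i.$$
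By Hoeffding's inequality, the count deviates from $\mu_j$ by $D/2$ or more with probability at most $2e^{-D^2/(2\ell)}\le2n_0^{-2}$.

Given a nonempty independent set $I$, spread the pieces evenly over it. Then $\mu_j\ge\theta+2D$ for all $j\in I$, so $\sigma\ge(1-o(1))|I|$.

Conversely, take any plan, and call $j$ *good* if $(1-q)w_j>q\sum_{i\sim j}w_i$. If $j$ is not good, then $\mu_j\le\theta-D$, so these users contribute $o(1)$ in total. At most $2/\tau$ promoters hold $\theta/2$ or more pieces, so the promoters contribute at most $2/\tau+o(1)$.

A good vertex has fewer than $2/\tau$ neighbors of at least its own weight. Coloring the good vertices greedily by decreasing weight thus uses at most $2/\tau+1$ colors. Let $I$ be the largest color class, or any single vertex if no vertex is good. Then $I$ is independent and $\sigma\le6|I|/\tau$.

Hence an approximation factor ρ for uniform $\mathcal{OIPA}$ gives a factor $O(\rho)$ for independent set. For every $\varepsilon'>0$, independent set is NP-hard to approximate within $n_0^{1-\varepsilon'}$ [19]. Under randomized ETH, it has no constant-factor approximation in time $2^{n_0^{1-\varepsilon'}}$ [20]. Both claims follow because $\ell=n_0^{2+o(1)}$. □

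## V. Approximation with Few Facets

We now analyze facet sampling one user at a time. Let $K=3/\sqrt{\tau(1-\tau)}$. A profile is *near* if $z(x)\le K\sqrt{\ln\ell}$, and *far* otherwise. Far users rarely adopt, but there may be so many of them that they carry most of the utility. Sections V-B and V-C treat the two kinds, and Section V-D combines them.

### A. Tools

**Lemma 5.** *Let $\xi_1,\dots,\xi_m$ be independent, bounded and centered, with $\xi_i\le b$ for some b > 0. Put $W=\sum_i\xi_i$, $Q=\sum_i\xi_i^2$ and $a=\mathbb EW_+$. Then:*

*(i) $\mathbb E\min(W_+,\,b+2a)\ge a/2$;*

*(ii) $\Pr[W\ge a/4]\ge a/(4b+8a)$;*

*(iii) $\mathbb E\sqrt Q\le6a$.*

*Proof.* We may assume $a>0$. By Jensen's inequality, the positive and negative parts of every subsum have expectation at most $a$.

Let $T$ be the first index at which the partial sum exceeds $2a$. By Doob's inequality, $T$ exists with probability at most 1/2. At time $T$ the partial sum is at most $2a+b$, and the later terms are independent of the past. Hence $\mathbb E(W-2a-b)_+\le a/2$, which is (i).

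Part (ii) follows from $a/2\le a/4+(b+2a)\Pr[W\ge a/4]$.

For (iii), let $\xi'$ be an independent copy of ξ, with sum $W'$. Jensen's inequality and Khintchine's inequality with constant $\sqrt2$ [18] give $\mathbb E\|\xi\|_2\le\mathbb E\|\xi-\xi'\|_2\le\sqrt2\,\mathbb E|W-W'|\le4\sqrt2\,a$. □

We apply the lemma to $\xi_i=r_i(X_i-p)/s$. With $z=z(x)$, the sampled profile has deficit $z(y)=z-W$.

Suppose that $m\le\ell^{0.6}$ and $0\le z\le K\sqrt{\ln\ell}$. Then $p=\tau-o(1)$, so we may take $b=(1+o(1))R$. Also,
$$\sum_j(y_j-\tau)^2\le2\sum_i\frac{s^2\xi_i^2}{r_i}+2\ell(p-\tau)^2=O(mQ+\ln\ell).$$
Lemma 2(iii) therefore gives
$$F(y)=(1+o(1))\,\bar\Phi(z-W)\quad\text{if }Q\le\ell^{0.2}\text{ and }z-W\le\ln\ell. \tag{2}$$

Finally, the normal hazard rate $h=-\bar\Phi'/\bar\Phi$ satisfies $u\le h(u)\le u+1\le2u$ for $u\ge1$. Since $\bar\Phi$ is decreasing, and convex on $[0,\infty)$,
$$\bar\Phi(u-w)\ge\bar\Phi(u)\,\bigl(1+h(u)\min(w,u)\bigr)_+\qquad(u\ge1,\ w\in\mathbb R). \tag{3}$$

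### B. Near Profiles

**Lemma 6.** *If $R\to\infty$, every near profile satisfies $\mathbb EF(y)\ge(1-o(1))\,\frac{z_0}R\,F(x)$.*

The idea is that sampling can shift the typical mean downward only by placing rare large jumps above it. A downward shift of $z_0$ requires jumps of total probability about $z_0/R$, and each jump secures adoption. A smaller shift is overcome often enough by the randomness of the cascades.

*Proof.* Let $\kappa=\min(1,7\bar\Phi(z))$. By Lemma 2(iv), $F(x)\le\kappa$ when $z\ge1$. If $z<1$, scale $x$ down until $z=1$. This only decreases $F(y)$, and $\kappa=1$ at $z=1$. It thus suffices to assume $1\le z\le K\sqrt{\ln\ell}$ and to prove, for each fixed $\varepsilon\in(0,1/2)$, that
$$\mathbb EF(y)\ge(1-2\varepsilon-o(1))\,\kappa z_0/R. \tag{4}$$
Put $A=4(z+z_0)$, $L=8A/\varepsilon$ and $\lambda=\sum_i\Pr[\xi_i>L]$. Note that $z_0\to\infty$ and $A=O(\sqrt{\ln\ell})$. By Lemma 2(i), $F(y)=1-o(1)$ whenever $W\ge z+z_0$.

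*Case 1: $a\ge A$.* By Lemma 5(ii), $W\ge z+z_0$ with probability at least
$$\frac A{4b+8A}\ge\frac{z_0}{b+8z_0}=(1-o(1))\frac{z_0}R,$$
which gives (4).

In the remaining cases $a<A$. Lemma 5(iii) and Markov's inequality then give
$$\Pr\bigl[\max_i|\xi_i|>L\bigr]\le3\varepsilon/4,\qquad\Pr[Q>\ell^{0.2}]\le6A\ell^{-0.1}. \tag{5}$$

*Case 2: $a<A$ and $\lambda\ge(1-\varepsilon)\kappa z_0/R$.* For each $i$, consider the event that $\xi_i>L$, all other terms lie in $[-L,L]$, and $W-\xi_i\ge-L/2$. The last condition fails with probability at most $2a/L\le\varepsilon/4$. By (5) and independence, the event has probability at least $(1-\varepsilon)\Pr[\xi_i>L]$. These events are disjoint, and each implies $W\ge L/2\ge z+z_0$. So $\mathbb EF(y)\ge(1-\varepsilon-o(1))\lambda$, which gives (4).

*Case 3: $a<A$ and $\lambda<(1-\varepsilon)\kappa z_0/R$.* Condition on the event $\mathcal E$ that all $|\xi_i|\le L$. It has probability at least 1/2, and the terms remain independent under it. Each $\xi_i$ is centered and at most $b$, so for large ℓ,
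$$\mathbb E[W\mid\mathcal E]\ge-\frac{b\lambda}{1-3\varepsilon/4}\ge-c,\qquad\text{where }c=(1-\varepsilon/5)\,\kappa z_0.$$
Let $U=W-\mathbb E[W\mid\mathcal E]$ and $u=z+c$. Then $z-W\le u-U$ and $1\le u\le A\le L$. Define
$$\gamma(w)=\tfrac12\,\mathbf 1\bigl[w\ge-\tfrac1{4u}\bigr]+u\min(w_+,u).$$
By (3), $\bar\Phi(u-w)\ge\bar\Phi(u)\gamma(w)$.

We claim that $\mathbb E[\gamma(U)\mid\mathcal E]\ge u/(36L)$. Let $a'=\mathbb E[U_+\mid\mathcal E]$. If $a'\le1/(8u)$, then $U\ge-1/(4u)$ with conditional probability at least 1/2, and the claim follows. Otherwise, apply Lemma 5(i) to $U$, whose terms are at most $2L$. Since $u\le2L+2a'$,
$$\mathbb E[\min(U_+,u)\mid\mathcal E]\ge\frac u{2L+2a'}\cdot\frac{a'}2\ge\frac1{36L},$$
and the claim follows again.

Now $u/(36L)\ge z/(36L)=\Omega(\varepsilon/z_0)$. As $\gamma=O(\ln\ell)$, (5) shows that discarding the outcomes with $Q>\ell^{0.2}$ costs only $o(1/z_0)$. Also, $\gamma(U)>0$ implies $z-W\le u+1\le\ln\ell$. Thus (2) yields
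$$\mathbb EF(y)\ge\Omega(\varepsilon/z_0)\cdot\bar\Phi(z+c).$$
Since $\kappa\cdot(z+1)$ is bounded,
$$\ln\frac{\bar\Phi(z)}{\bar\Phi(z+c)}=\int_z^{z+c}h\;\le\;c(z+1)+\frac{c^2}2\;\le\;O(z_0)+(1-\varepsilon/5)^2\ln R.$$
With $\bar\Phi(z)\ge\kappa/7$, we obtain $\mathbb EF(y)\ge\kappa R^{-(1-\varepsilon/5)^2-o(1)}$. This exceeds the bound in (4) for large ℓ. □

**Lemma 7.** *If $R\to0$ and $m\le\ell^{0.6}$, every near profile satisfies $\mathbb EF(y)\ge(\frac12-o(1))F(x)$.*

*Proof.* First let $0\le z\le1$. After sampling, the number of pieces received is a sum of $m$ independent variables $\mathrm{Bin}(r_i,X_i)$. Each is at most $r_i=o(s)$, has mean $r_ip$, and has variance at least $r_ip(1-p)$. The Berry–Esseen theorem gives $\mathbb EF(y)\ge\bar\Phi(z)-o(1)$. On the other hand, $F(x)\le(2+o(1))\bar\Phi(z)$, by Lemma 2(iv) if $z\ge\ell^{-1/4}$ and by $F\le1$ otherwise. If $z<0$, scaling $x$ down to $z=0$ gives $\mathbb EF(y)\ge\frac12-o(1)$.

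Now let $z\ge1$. By Lemma 2(iv), it suffices to show that $\mathbb EF(y)\ge(\frac12-o(1))\bar\Phi(z)$. We have $|\xi_i|=o(1)$ and $\mathbb EQ=\operatorname{Var}W$, and we distinguish three cases.

- If $\operatorname{Var}W>\ell^{0.1}$, Berry–Esseen gives $\Pr[W\ge\ell^{0.01}]\to\frac12$. On this event $F(y)\to1$.
- If $1<\operatorname{Var}W\le\ell^{0.1}$, Berry–Esseen and Markov's inequality give $\Pr[W\ge0,\ Q\le\ell^{0.2}]\to\frac12$. On this event (2) applies.
- If $\operatorname{Var}W\le1$, let $\gamma(w)=(1+h(z)\min(w,z))_+$. Since $(w-z)_+\le w^2/(4z)$, we have $\mathbb E\gamma(W)\ge1-h(z)/(4z)\ge\frac12$. Moreover, $\gamma=O(\ln\ell)$, γ vanishes below −1, and $\Pr[Q>\ell^{0.2}]\le\ell^{-0.2}$. The bound follows from (2) and (3). □

### C. Far Profiles

For a far user, either one facet alone does much better than the whole campaign, or every facet stays in a region where Lemma 3 applies.

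**Lemma 8.** *Every far profile satisfies $F(x)\le C\cdot\mathbb EF(y)+o(1)\bar B(x)$, where C depends only on β. If $m\ge\sqrt\ell$, we may take $C=1+o(1)$.*

*Proof.* Hoeffding's inequality gives $F(x)\le e^{-z^2\tau(1-\tau)/2}+e^{-\beta zs/2}\le\ell^{-3}$. If $x_{\max}\ge\tau-\ell^{-1/2}$, then $\bar B(x)\ge B(x_{\max})/\ell=\Omega(1/\ell)$ by monotonicity and Lemma 2(ii), and we are done. So assume that $\ell x_{\max}<\theta-\sqrt\ell$.

Let $\psi=\varphi^\circ-\varphi^\circ(0)$, so that $\varphi(j)=\psi(j)+\varphi^\circ(0)\mathbf 1[j\ge1]$. The increments $d_\nu=\psi(\nu)-\psi(\nu-1)$ increase for $\nu\le\theta$. Put $\nu_0=\lceil\theta-\sqrt\ell\rceil+2$, and obtain $g$ from ψ by replacing each $d_\nu$ with $\nu>\nu_0$ by $\max(d_\nu,d_{\nu_0})$. Then $g=\psi$ up to θ. Above θ, we have $\psi\ge1/3$ and $g-\psi\le\ell d_{\nu_0}=o(1)$. Hence $\psi\le g\le(1+o(1))\psi$.

The function $g$ is a convex function plus a nonnegative combination of steps $\mathbf 1[j\ge\nu]$ with $\nu>\nu_0$. For $M$ as in Lemma 3, the expected second difference of such a step is $\Pr[M=\nu-2]-\Pr[M=\nu-1]$. A sum of independent Bernoulli variables is unimodal, with its modes within 1 of its mean [15]. Since $\mathbb EM<\nu_0-2$, this difference is nonnegative. Lemma 3 applies to $g$ and gives
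$$F_\psi(x)\le(1+o(1))\,\mathbb EF_\psi(y). \tag{6}$$
The first claim follows, because $\varphi^\circ(0)/\varphi^\circ(1)\le(1+e^{-\beta})/2$ implies $\psi\le\varphi\le2\psi/(1-e^{-\beta})$.

For the second claim, we must account for the term $\varphi^\circ(0)\mathbf 1[j\ge1]$ more carefully. Let $\mu=\ell p$. We use $\varphi^\circ(j)\le e^{\beta j-\alpha}$ for all $j$, and $\varphi^\circ(j)\ge\frac12e^{\beta j-\alpha}$ for $j\le\theta$.

- If $\mu\ge\ell^{1/8}$, then $N_x\ge\mu/2$ with probability at least 1/2. Hence $\varphi^\circ(0)=o(F_\psi(x))$, and (6) suffices.
- If $\mu<\ell^{1/8}$ and $x_{\max}\ge\ell^{-3/4}$, then $F(x)\le\exp((e^\beta-1)\mu-\alpha)$, while $\bar B(x)\ge\frac1{4\ell}\exp(\beta\ell^{1/4}/2-\alpha)$. Hence $F(x)=o(\bar B(x))$.
- If $x_{\max}<\ell^{-3/4}$, then $r_ix_{\max}=o(1)$. The probability of receiving some piece is at most $1-e^{-(1+o(1))\mu}$ before sampling, and at least $1-e^{-(1-o(1))\mu}$ after it. So the extra term also loses only a factor $1+o(1)$, and we add it to (6). □

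### D. Upper Bounds and Algorithm

*Proof of the upper bounds in Theorem 1.* Take any campaign. In case (a), Lemmas 6 and 8 show that every user satisfies
$$F(x)\le(1+o(1))\frac R{z_0}\,\mathbb EF(y)+o(1)\bar B(x).$$
Summing over users and applying (1) gives $\sigma\le(1+o(1))(R/z_0)\,OPT_m$.

In case (c), $\Gamma_m$ is nonincreasing in $m$, so we may assume $\sqrt\ell\le m\le\ell^{0.6}$. Lemmas 7 and 8 then give $\sigma\le(2+o(1))OPT_m$ in the same way.

For (b), suppose that $\Gamma_m\to\infty$ along a subsequence. Since $m=\Omega(\sqrt\ell)$, we can choose $m'\le m$ whose parameter $R'$ tends to infinity and is at most $\Gamma_m$. Part (a) gives $\Gamma_m\le\Gamma_{m'}=o(R')$, a contradiction. □

The proof uses only campaigns that divide the pieces evenly among the sampled facets, and these are easy to enumerate.

**Algorithm 1** FewFacets$(G,\mathcal F,m)$

1. For each $m'\le m$ and each tuple in $\mathcal F^{m'}$, divide the ℓ pieces evenly among its entries.
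2. Estimate the utility of each resulting campaign by simulation, to additive error $1/\ell$.
3. Return the campaign with the largest estimate.

**Theorem 4.** *Under the assumptions of Theorem 1, and for finite $\mathcal F$, Algorithm 1 runs in time $|\mathcal F|^m\,\mathrm{poly}(n,\ell,\log|\mathcal F|)$ once the edge probabilities of the facets are computed. With high probability, its approximation factor meets the upper bounds of Theorem 1. In particular, uniform $\mathcal{OIPA}$ can be approximated:*

- *within $(1+o(1))\sqrt{(1-\tau)\ell/(\tau\ln\ell)}$ in polynomial time, by giving every piece to one promoter;*
- *within a constant factor in time $n^{O(\sqrt\ell)}$.*

*Proof.* Let $OPT'_m$ be the best utility among the enumerated campaigns. It is nondecreasing in $m$ and satisfies (1), so the preceding proof applies to it unchanged. A promoter who holds all pieces adopts with probability $\varphi(\ell)\ge1/2$. Hence $OPT'_m\ge1/2$, and the estimation error costs a factor $1+o(1)$. Each simulation returns a value in $[0,n]$, so polynomially many per campaign suffice, by Hoeffding's inequality and a union bound. For uniform $\mathcal{OIPA}$, use Lemma 1 with $|\mathcal F|\le n$, and take $m=1$ or $m=\lceil\sqrt\ell\rceil$. □

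By Theorem 3, the exponent 1/2 is optimal in both statements, assuming NP ⊄ BPP for the first and randomized ETH for the second.

## VI. Conclusion & Future Work

We measured what a campaign gains from the diversity of its pieces when facets may be repeated. For a logistic curve of fixed slope that tips at a constant fraction of the ℓ pieces, the worst-case gain over one facet is of order $\sqrt{\ell/\ln\ell}$. Slightly more than √ℓ facets always recover nearly half of the optimum, and o(ℓ) facets cannot guarantee a larger fraction. The same exponent governs the approximability of uniform $\mathcal{OIPA}$.

Several cases remain open. We have not determined the limit of $\Gamma_m$ for $m=\Theta(\sqrt\ell)$ or $m=\Theta(\ell)$, nor its asymptotics for tipping points of order $o(\ell)$. Our upper bounds also do not cover a shared budget $k>\ell$, under which repeating an expensive facet may be unaffordable.

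## VII. Appendix

**Proof of Lemma 2.** We use two classical results.

*Hoeffding's comparison* [12, Theorem 4]: for integers $\nu\ge\ell p+1$, we have $\Pr[N_x\ge\nu]\le\Pr[\mathrm{Bin}(\ell,p)\ge\nu]$.

*Cramér's estimate* [16, Ch. VIII], [17]: let $Z$ be a sum of independent centered variables of absolute value at most 1, with standard deviation $\varsigma\to\infty$. Then $\Pr[Z\ge u\varsigma]=(1+O((1+u^3)/\varsigma))\,\bar\Phi(u)$, uniformly for $0\le u\le\varsigma^{1/3}$.

Let Λ be independent of $N_x$, with distribution function $\varphi^\circ$. Then $F(x)=\Pr[N_x\ge\max(\Lambda,1)]$. Moreover,
$$\Pr[|\Lambda-\theta|>\ln^3\ell]\le2e^{-\beta\ln^3\ell}=o(\bar\Phi(\ln\ell)).$$
It therefore suffices to prove each statement for $\Pr[N_x\ge\nu]$, uniformly over integers $\nu=\theta+O(\ln^3\ell)$.

Part (i) is Chebyshev's inequality, since $\operatorname{Var}N_x\le\ell/4=O(s^2)$.

For (ii) and (iii), put $\Sigma=\sum_j(x_j-\tau)^2$. The Cauchy–Schwarz inequality gives $|\operatorname{Var}N_x-s^2|\le\sqrt{\ell\Sigma}+\Sigma$. If $\Sigma=o(\ell)$, the Berry–Esseen theorem yields (ii), which implies (iii) for $z\le1$. If $\Sigma\le\ell^{0.9}$ and $1\le z\le\ln\ell$, then ν lies $z+O(\ell^{-0.05}\ln\ell)$ standard deviations above the mean. This perturbation changes $\bar\Phi(z)$ by a factor $1+o(1)$, and Cramér's estimate completes (iii).

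In (iv), $z\ge\ell^{-1/4}$ ensures $\nu\ge\ell p+1$ for large ℓ. Hoeffding's comparison lets us replace $x$ by $(p,\dots,p)$, to which (iii) applies. □
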